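# Round-Robin Fair Assignment Is Exponentially Costly in Every Non-Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the round-robin algorithm FRAC$_{OE}$ of Gupta et al. (2021) for $\tau$-ratio fair clustering, whose stated $k$-median guarantee is exponential in the number of clusters $k$. Recent work shows that an exponential loss can occur in a metric built for the purpose. We determine the norms in which it occurs: all except the Euclidean ones. Whenever the norm does not come from an inner product, there are planar instances on which every run costs $2^{\Omega(k)}$ times the optimal fair assignment. This covers $\ell_r^2$ for every $r\ne2$. We also prove an upper bound for nearly Euclidean norms whose exponential rate vanishes in the Euclidean limit. Hence a subexponential ratio characterizes inner product spaces. The same characterization holds for the probabilistic serial rule.

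## 1 Introduction

Clustering is often used to divide people among shared facilities, and a fair division should give each facility its share of every protected group. Consider a city that has built $k$ schools and wants each to enroll a $1/k$ fraction of every group of pupils. A simple rule lets the schools take turns, each admitting the nearest remaining pupil of the group. This is the assignment step of FRAC$_{OE}$ (Gupta et al., 2021). Its authors bound the total distance by $2^{k-1}$ times the optimum, up to an additive term, and conjecture that the factor can be lowered to $2$.

The conjecture fails. Round-robin is a discrete form of the probabilistic serial rule, which loses a linear factor on the line and an exponential factor in a suitably chosen metric (Charikar et al., 2026). The city, however, does not face an adversarial metric. It measures distance as the crow flies, or along a street grid, or in some other fixed norm. So for which norms can the exponential guarantee be improved? We show that the answer is exactly the Euclidean ones. Low dimension, smoothness, uniform convexity and closeness to a Euclidean norm are all insufficient.

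### 1.1 Our Contribution

**Conceptual Contribution.** We describe runs of round-robin by *cascades*, in which centers that have lost their own points take those of other centers. Each cascade has a *gain*, and gains multiply under composition. A cascade can be steered and resized at almost no loss, so any gain above $1$, however slight, yields an exponential lower bound. We obtain such a gain from a single point at which the unit circle is flatter than a Euclidean circle.

**Theoretical Contributions.** Let $R_V(k)$ be the approximation ratio of round-robin in a normed space $V$, with an additive term allowed (Definition 3).

- In the Manhattan plane, $R_V(k)\ge(13/12)^{\lfloor (k-2)/4\rfloor}$ (Theorem 5).
- Our main result is that for **every** non-Euclidean $V$ there is $b>1$ with $R_V(k)\ge b^k$ for all large $k$ (Theorem 7). This holds for every order of the centers and every tie-breaking rule.
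- If the norm is within a factor $\sqrt{1+\varepsilon}$ of a Euclidean one and $\varepsilon$ is small, then $R_V(k)\le14k^{5/2}e^{6\varepsilon^{1/4}k}$ (Theorem 10). So Theorem 7 extends to no further space, and $b$ must depend on $V$.
- The lower bound holds for every positive rational $\tau\le 1/k$. It also holds for the complete clustering algorithm, even when its vanilla stage returns the optimal fair centers (Theorem 12).

## 2 Related Work

**Fair clustering:** Chierichetti et al. (2017) introduced fair clustering through a balance requirement. Bera et al. (2019) first fix the centers and then assign points by linear programming. Gupta et al. (2021) introduced $\tau$-ratio fairness and replaced the linear program by round-robin.

**Greedy matching:** Points at doubling distances on a line defeat greedy matching (Kalyanasundaram and Pruhs, 1993). Caragiannis et al. (2016) and Gairing and Klimm (2019) place groups of varying size at these points to handle random orders. Our *chains* descend from these examples.

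**Probabilistic serial:** In this rule of Bogomolnaia and Moulin (2001), all agents consume their favorite remaining item at unit speed. The closest work to ours is Charikar et al. (2026), who prove that its distortion over all metrics is $\Theta((10/9)^{k/2})$ for $k$ agents. Their lower bound repeats a layer of two locations that are exhausted at staggered times. Our construction shares the idea that parallel routes speed up a cascade. The difference is that our geometry is prescribed. By Theorem 10, their rate is unattainable in norms close to Euclidean, as is every other fixed exponential rate. The construction must therefore adapt to the norm and preserve an arbitrarily small advantage.

**Geometry of norms:** Nordlander (1960) proved by an area argument that no normed space has a larger modulus of convexity than Hilbert space. Many related characterizations are known; see Amir (1986) and Ivanov and Troyanski (2006). Lemma 6 is a statement of this classical kind, and we claim no novelty for it. We prove it because we need a pointwise form without smoothness assumptions.

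## 3 Preliminaries

Let $V$ be a real normed space. We call it *Euclidean* if its norm comes from an inner product. This is equivalent to the parallelogram law (Jordan and von Neumann, 1935), so every non-Euclidean space contains a non-Euclidean plane.

An assignment is $\tau$-ratio fair if every center receives at least a $\tau$ fraction of each protected group. Round-robin treats the groups separately. Until Section 5.3 we take one group and $\tau=1/k$.

**Definition 1 (Fair Assignment Problem).** An instance consists of centers $c_1,\dots,c_k\in V$, not necessarily distinct, and a multiset $X$ of $n=kq$ points of $V$. A fair assignment gives $q$ points to each center. Its cost is the sum of the distances from points to their centers. The minimum cost is $\mathcal{OPT}_{assign}$, and $\beta$ denotes the diameter of the set of all points and centers.

**Definition 2 (Run).** A run consists of $q$ rounds. In each round the centers move in some order, and each takes a nearest unassigned point.

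FRAC$_{OE}$ computes centers by a vanilla clustering algorithm, performs a run with one random order, and then recomputes the centers.

**Definition 3 (Approximation Ratio).** $R_V(k)$ is the infimum of all $R$ for which there is a constant $B$ such that every run on every $k$-center instance in $V$ costs at most $R\cdot\mathcal{OPT}_{assign}+B\beta$.

Call an instance *$R$-hard* if $\mathcal{OPT}_{assign}>0$ and every run costs at least $R\cdot\mathcal{OPT}_{assign}$, and if this remains true when each point is replaced by $j$ copies, for every $j\ge1$. Copying multiplies the optimum by $j$ and leaves $\beta$ unchanged. An $R$-hard instance therefore proves $R_V(k)\ge R$.

A *supporting functional* at $v$ is a linear functional $g$ of norm $1$ with $g(v)=\|v\|$. We say that $w$ is *out of reach* of $v$ if $\|w-v\|>\|v\|$, that is, if $v$ is nearer to the origin than to $w$. This holds if $\|w\|>2\|v\|$. It also holds if $g(w)<0$ for some supporting functional $g$ at $v$, since $\|v-w\|\ge g(v-w)$.

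## 4 Cascades for the Round-Robin Algorithm

In our instances all centers have their quota of points at their own position, except for those at one site, whose quota lies at the origin.

**Definition 4 (Cascade).** A cascade is a finite set of nonzero vectors, called *sites*, with positive rational *deadlines* $u(v)$, such that the following hold.

1. One site $s$, the *source*, has strictly the largest deadline. Another site $z$, the *terminal*, has strictly the smallest. Moreover $\|v\|\ge\frac32\|s\|$ for $v\ne s$, and $\|z\|\ge\frac32\|v\|$ for $v\ne z$.
2. Let a clock $u$ run down from $u(s)$ to $0$, ignoring the moments when it equals a deadline. A site $v$ is *stocked* while $u>u(v)$ and *empty* afterwards. The origin is always stocked. At every moment, each empty site has a unique nearest stocked location, its *target*.
3. Every site other than $s$ is a target at some moment.

The *weights* of the sites are defined by $N(s)=1$ and
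$$N(w)\,u(w)=\sum_v N(v)\cdot(\text{length of time for which } v \text{ targets } w)\qquad(w\ne s).\tag{1}$$
Only sites with $u(v)>u(w)$ contribute, so (1) determines positive rational weights recursively. The *gain* of the cascade is
$$N(z)\left(\frac{u(z)\|z\|}{u(s)\|s\|}\right)^2 .$$
Scaling all sites, or all deadlines, changes neither the weights nor the gain.

**Lemma 1.** *Consider a cascade with $u(s)=1$, and positive integers $M,q$ such that all $MN(v)$ and $qu(v)$ are integers. Place $MN(v)$ centers at each site $v$. Place $qMN(v)$ points at each site $v\neq s$, and $qM$ points at the origin. Then $0<\mathcal{OPT}_{assign}\le qM\|s\|$, and every run costs at least $qMN(z)u(z)\|z\|$.*

*Proof.* Assigning the origin's points to the source and all other points to their own sites costs $qM\|s\|$. The optimum is positive because no center is at the origin.

Identify round $t$ with the clock interval $(1-t/q,\,1-(t-1)/q)$. Consider the schedule in which a center at a stocked site takes a point there, and a center at an empty site takes a point at its target. A site $w\ne s$ is drawn on only while it is stocked. By (1), the number of such picks is
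$$qM\big[N(w)(1-u(w))+N(w)u(w)\big]=qMN(w),$$
which is exactly its supply. The total numbers of picks and points agree, so the origin is also drawn on exactly as often as its supply allows.

Thus every scheduled pick finds a point, and empty sites contain none. By induction on the picks, every run follows the schedule. In the last $qu(z)$ rounds, the centers at $z$ take points at the origin. ∎

**Lemma 2.** *Suppose the terminal of one cascade is the source of another. Scale the deadlines of the second so that they agree at this site. Then the union is a cascade. The weights of the first are unchanged, and those of the second are multiplied by the first cascade's terminal weight. In particular, gains multiply.*

*Proof.* Let $z$ be the common site, and let $v\ne z$ and $w\ne z$ belong to the first and second cascade respectively. Then $\|w\|\ge\frac94\|v\|$, so $w$ is out of reach of $v$. When any site of the second cascade is empty, so are all sites of the first. Hence all targets are as in the separate cascades, with $z$ behaving as in the second. The remaining assertions follow from the definitions. ∎

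**Definition 5 (Chain).** A chain is a sequence $v_0,\dots,v_\ell$ with $\|v_{i+1}-v_i\|<\|v_i\|$ and $\|v_{i+1}\|\ge\frac32\|v_i\|$ for all $i$.

In a chain, $\|v_{i+1}\|<2\|v_i\|$, and $v_j$ is out of reach of $v_i$ for $j\ge i+2$. For rational $\rho\in(0,1)$, a single step $(v_i,v_{i+1})$ with deadlines $1,\rho$ is a cascade with
$$\text{terminal weight }\ \frac{1-\rho}{\rho}\qquad\text{and gain }\ \rho(1-\rho)\frac{\|v_{i+1}\|^2}{\|v_i\|^2}.\tag{2}$$
This gain is below $1$, but it is close to $1$ if $\rho\approx\frac12$ and the norm nearly doubles. In any norm, a chain can turn while nearly doubling.

**Lemma 3.** *Let $v,v'$ be linearly independent and $0<\varepsilon\le\frac14$. For all large $\ell$ there is a chain $v=v_0,\dots,v_\ell$ in which each $v_i$ is a positive multiple of $(1-\frac i\ell)v+\frac i\ell v'$ and satisfies $\|v_i\|\ge(1-\varepsilon)2^i\|v\|$.*

*Proof.* Let $P(a)=(1-a)v+av'$. On $\mathbb R$, the function $\|P(a)\|$ is convex, Lipschitz and bounded away from $0$. Put
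$$\varphi_i=\|P(i/\ell)\|,\quad A_i=\frac{P(i/\ell)}{\varphi_i},\quad d_i=\varphi_{i+1}-\varphi_i,\quad \alpha_i=\frac2{\varphi_{i+1}}-\frac1{\varphi_i}.$$
The $d_i$ are nondecreasing, and $|d_i|=O(1/\ell)$. For large $\ell$ and $0\le i<\ell$ we have $\alpha_i\varphi_i\ge\frac12$ and $\|A_{i+1}-A_i\|\le\frac12$. Since $P$ is affine,
$$2A_{i+1}-A_i=\alpha_iP\Big(\frac{i+1+1/(\alpha_i\varphi_i)}{\ell}\Big).$$
The argument of $P$ lies in $(\frac{i+1}\ell,\frac{i+3}\ell]$, so convexity gives
$$\|2A_{i+1}-A_i\|\le\alpha_i\varphi_{i+1}+\frac{d_{i+2}}{\varphi_i}=1+g_i,\qquad g_i:=\frac{d_{i+2}-d_i}{\varphi_i}\ge0 .$$
The numerators telescope, so $\sum_{i<\ell} g_i=O(1/\ell)$. For large $\ell$, choose $\varepsilon_i>g_i$ with $\sum_i\varepsilon_i\le\varepsilon$, and set $v_i=2^i\|v\|\prod_{j<i}(1-\varepsilon_j)\,A_i$. Then
$$\frac{v_{i+1}-v_i}{\|v_i\|}=(1-2\varepsilon_i)(2A_{i+1}-A_i)+2\varepsilon_i(A_{i+1}-A_i),$$
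which has norm at most $1+g_i-\varepsilon_i<1$. The bounds on $\|v_i\|$ are immediate. ∎

**Lemma 4.** *(a) Suppose a cascade has source $s$ with deadline $1$, and terminal $\lambda s$, $\lambda>0$, with deadline $\rho$ and weight $1$. Let $M$ be a common denominator of the weights, and let $S=\sum_{v\ne s}N(v)$. For $r\ge1$ and $k\ge M(1+rS)$ there is a $(\lambda\rho)^r$-hard instance with $k$ centers and $q=2^{O(r)}$.*

*(b) If a normed plane contains a cascade with gain above $1$, it contains a cascade as in (a) with $\lambda\rho>1$.*

*Proof.* (a) Compose the copies of the cascade scaled by $1,\lambda,\dots,\lambda^{r-1}$. By Lemma 2, all copies carry the same weights, and the terminal $\lambda^rs$ has deadline $\rho^r$. If $Q$ is a common denominator of the original deadlines, Lemma 1 applies with $q$ any multiple of $Q^r$. It uses $M(1+rS)$ centers. Put any remaining centers, with $q$ points each, at a location out of reach of all sites. They take only their own points.

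(b) Let the cascade have source $s$, terminal $z$ and gain $G>1$. Apply Lemma 3 twice, passing through a direction independent of each of $z$ and $s$. This gives a chain from $z$ to a positive multiple $\lambda s$, with an arbitrarily large number $\ell$ of steps and $\|\lambda s\|\ge(1-\varepsilon)^22^\ell\|z\|$.

Let $N_0,\dots,N_\ell$ be the arithmetic progression from $N(z)$ to $1$. Give step $i$ the deadline ratio $\rho_i=N_i/(N_i+N_{i+1})$, and append these steps to the cascade. By (2), the new terminal has weight $1$. Also
$$4\rho_i(1-\rho_i)=1-\Big(\frac{N_i-N_{i+1}}{N_i+N_{i+1}}\Big)^2=1-O(\ell^{-2}).$$
The new gain, which is $(\lambda\rho)^2$, is therefore at least $G(1-\varepsilon)^4(1-O(1/\ell))$. This exceeds $1$ for small $\varepsilon$ and large $\ell$. ∎

## 5 Theoretical Results

### 5.1 Lower Bounds for FRAC$_{OE}$ for $\tau=1/k$

We start with a norm in which four sites suffice.

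**Theorem 5.** *In $\ell_1^2$ and in $\ell_\infty^2$, for every $k\ge6$ there is a $(13/12)^{\lfloor (k-2)/4\rfloor}$-hard instance with $k$ centers.*

*Proof.* The two planes are isometric, so we work in $\ell_\infty^2$ with the following cascade.

| Site | Deadline | Relevant distances | Weight |
|---|---|---|---|
| $s=(60,0)$ | $1$ | $v$: 58, $w$: 59, origin: 60, $z$: 174 | $1$ |
| $v=(118,58)$ | $2/3$ | $z$: 116, $w$: 117, origin: 118 | $1/2$ |
| $w=(119,-59)$ | $4/9$ | $z$: 115, origin: 119 | $1/2$ |
| $z=(234,0)$ | $5/18$ | | $1$ |

The source targets $v$, then $w$, then the origin. Once empty, both $v$ and $w$ target $z$ until its deadline. Equation (1) reads
$$\tfrac23N(v)=\tfrac13,\qquad \tfrac49N(w)=\tfrac29,\qquad \tfrac5{18}N(z)=\tfrac12\cdot\tfrac7{18}+\tfrac12\cdot\tfrac3{18},$$
which gives the listed weights. Apply Lemma 4(a) with $\lambda\rho=\frac{39}{10}\cdot\frac5{18}=\frac{13}{12}$ and $M=S=2$. ∎

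This example relies on the long flat sides of the unit square. In general we use only the following local property. In a Euclidean plane, the constant $\kappa$ below would always equal $1$.

**Lemma 6.** *Every non-Euclidean normed plane contains linearly independent unit vectors $x,y$ such that, for some $\kappa\in[0,1)$,*
$$\|x+ty\|=1+\tfrac12\kappa t^2+o(t^2)\qquad(t\to0).\tag{3}$$

*Proof.* Fix coordinates. Write $[\cdot,\cdot]$ for the determinant, $|\cdot|$ for the standard length, and $e(\theta)=(\cos\theta,\sin\theta)$. The function $A(\theta)=\int_0^\theta\|e\|^{-2}$, twice the area swept in the unit ball, is a $C^1$ diffeomorphism of $\mathbb R$. Let $P=A(\pi)$, and parametrize the unit circle by $\gamma(A(\theta))=e(\theta)/\|e(\theta)\|$. Then $\gamma$ is Lipschitz, has a right derivative $\gamma'$ everywhere, and satisfies $[\gamma,\gamma']=1$ and $\gamma(s+P)=-\gamma(s)$.

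Let $\vartheta(s)\in(A^{-1}(s),A^{-1}(s)+\pi)$ be the polar angle of $\gamma'(s)$. It is nondecreasing because the unit ball is convex. Hence $\psi=A\circ\vartheta$ is nondecreasing, and
$$s<\psi(s)<s+P,\qquad\psi(s+P)=\psi(s)+P,\qquad\gamma(\psi(s))=\gamma'(s)/\|\gamma'(s)\|.$$

At almost every $s$, both $\gamma$ and $\vartheta$ are differentiable, and then so is $\gamma'=e(\vartheta)/[\gamma,e(\vartheta)]$. At such an $s$, differentiating $[\gamma,\gamma']=1$ gives $\gamma''=-a\gamma$ for some $a$. Therefore
$$\psi'(s)=A'(\vartheta)\,\vartheta'=\frac{|\gamma'|^2}{\|\gamma'\|^2}\cdot\frac{[\gamma',\gamma'']}{|\gamma'|^2}=\frac a{\|\gamma'\|^2}.$$
Since $\gamma(s+t)=(1-\frac12at^2)\gamma+t\gamma'+o(t^2)$ has norm $1$, we get $\|\gamma+t\gamma'\|=1+\frac12at^2+o(t^2)$. So (3) holds with $x=\gamma(s)$, $y=\gamma(\psi(s))$ and $\kappa=\psi'(s)\ge0$. It remains to rule out that $\psi'\ge1$ almost everywhere.

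Suppose so. An increment of a nondecreasing function is at least the integral of its derivative, so $\psi(s)-s$ is nondecreasing. Being periodic, it equals a constant $\alpha\in(0,P)$. Then
$$\gamma'(s)=\gamma(s+\alpha)/\omega(s),\qquad\text{where }\ \omega(s)=[\gamma(s),\gamma(s+\alpha)]>0 .$$
Thus $\gamma$ is $C^1$, and $\omega'(s)=[\gamma(s),\gamma(s+2\alpha)]/\omega(s+\alpha)$. This vanishes at a maximum of the periodic function $\omega$, which forces $2\alpha=P$. But then $\omega'$ vanishes everywhere, and $\gamma''=-\gamma/\omega^2$ with $\omega$ constant. The unit circle is an ellipse, a contradiction. ∎

**Theorem 7.** *For every non-Euclidean normed space $V$ there is $b>1$ such that, for all large $k$, some plane in $V$ contains a $b^k$-hard instance with $k$ centers and $2^{O(k)}$ points. In particular, $R_V(k)\ge b^k$.*

*Proof.* Work in a non-Euclidean plane of $V$, with $x,y,\kappa$ from Lemma 6. By Lemma 4 it suffices to find a cascade with gain above $1$.

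The plan is to run a main chain along $x$ and bend it slightly, so that one of its sites also starts a side chain near $ty$. The bend costs about $\kappa t^2/16$ in gain, while the side chain carries about $t^2/16$. To collect the difference, we steer the side chain to the direction $-x$, let it catch up there, steer it back, and merge the two chains.

**Constants.** Fix $K\in(1,1.1]$ with $\kappa K^2<1$. Put $\sigma=(K^{-2}-\kappa)/100$, and fix $\varepsilon\in(0,\frac14]$ with $(1-\varepsilon)^4K>1$.

Let $f$ be the functional with $f(x)=1$ and $f(y)=0$. By (3), it is the only supporting functional at $x$. By compactness, supporting functionals at points tending to $x$ tend to $f$.

Use Lemma 3 to fix a chain $y=y_0,y_1,\dots,y_{j_1}$ ending on the ray of $-x$. It satisfies $f(y_j)<0$ for $1\le j\le j_1$. Now let $h$ be a large integer, and put
$$t=K2^{-h},\qquad \ell=\big\lceil\max\{2^{h+3},\,1/(\sigma t^2)\}\big\rceil .$$
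All asymptotic statements refer to $h\to\infty$.

Extend the chain by $\ell$ steps along the ray of $-x$, each multiplying the norm by $2(1-\varepsilon)^{1/\ell}$, up to the index $j_2=j_1+\ell$. Then apply Lemma 3 twice to continue it, through the ray of $y$, to the ray of $x$ at some index $j_3$. Throughout, $2^j/K<\|y_j\|\le2^j$.

**The fork.** Let $c=(1+\sigma t^2)x+\frac t4y$ and $w(\zeta)=\zeta t^2x+ty$. By (3) and homogeneity, uniformly for bounded $\zeta$,
$$\begin{aligned}
\|c\|&=1+(\tfrac\kappa{32}+\sigma)t^2+o(t^2), &\qquad \|c-w(\zeta)\|&=1+(\tfrac{9\kappa}{32}+\sigma-\zeta)t^2+o(t^2),\\
\|2x-c\|&=1+(\tfrac\kappa{32}-\sigma)t^2+o(t^2), & \|2x-w(\zeta)\|&=2+(\tfrac\kappa4-\zeta)t^2+o(t^2).
\end{aligned}$$
For large $h$, the difference $\|c-w(\zeta)\|-\|c\|$ changes sign on $[\frac\kappa4-\sigma,\frac\kappa4+\sigma]$. Let $w_0=w(\zeta)$ at a zero in this interval. Then
$$\|2x-c\|<\|c\|=\|c-w_0\|,\qquad\|2x-w_0\|>2-2\sigma t^2.\tag{4}$$

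**The two chains.** The *side chain* consists of $w_0$ and $w_j=ty_j$ for $j\ge1$. It is a chain for large $h$, because $w_0/t\to y_0$. We have $\|w_0\|\le2t$ and
$$2^{j-h}<\|w_j\|\le K2^{j-h}=t2^j\qquad(j\ge1).\tag{5}$$
The *main chain* is
$$m_i=\mu^{i}c\quad(-L\le i\le0),\qquad m_i=\big(1-\sigma t^2(1-\tfrac1i)\big)2^ix\quad(i\ge1).$$
Here $L\ge1$ is chosen so that $(2/3)^{L}\|c\|<\frac23\|w_0\|$. Then $\mu\in(\frac32,2)$ is chosen so that $(\mu/2)^{2L}\ge1-\sigma t^2$. This is a chain, by (4) for the step from $m_0=c$ to $m_1=2x$. Note that $\|m_2-m_1\|=2-2\sigma t^2$.

**Deadlines and merging.** Set $u(m_i)=2^{-i}$ and $u(w_j)=\theta_j2^{-j}$. Here $\theta_j=\frac14$ for $j\le j_1$, $\theta_j=2^h$ for $j\ge j_2$, and $\theta_j$ is linear in between. Its increments are below $2^h/\ell\le\frac18$, so the side deadlines decrease. For $j\ge j_2$, the sites $w_j$ and $m_{j-h}$ have the same deadline.

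Let $J$ be the least $j\ge j_2$ with
$$\|m_{j-h+1}-w_j\|<\|w_j\|.$$
It exists because $j_3$ qualifies: both vectors then lie on the ray of $x$, and (5) applies. Put $I=J-h$.

The sites are $m_{-L},\dots,m_{I+1}$ and $w_0,\dots,w_J$. The source is $m_{-L}$ and the terminal is $m_{I+1}$. By (5) and the choice of $L$, condition 1 of Definition 4 holds with strict inequalities. We intend the following moves.

- (i) $m_i$ targets $m_{i+1}$ during $(2^{-i-1},2^{-i})$, for $-L\le i\le I$.
- (ii) $c$ targets $w_0$ during $(\frac14,\frac12)$.
- (iii) $w_j$ targets $w_{j+1}$ during $(u(w_{j+1}),u(w_j))$, for $0\le j<J$.
- (iv) $w_J$ targets $m_{I+1}$ during $(2^{-I-1},2^{-I})$.

**Claim 8.** *For large $h$, the intended target in each move is strictly nearer than every other stocked location. The only exception is that $w_0$ ties with the origin in (ii).*

*Proof.* In (i) and (iii), the target is nearer than the origin, and later sites of the same chain are out of reach. So only the other chain needs checking. For large $h$, any supporting functional at $c$ is, like $f$, negative on the fixed vectors $y_1,\dots,y_{j_1}$. Hence $w_1,\dots,w_{j_2}$ are out of reach of every main site.

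*Move (i).* First consider $w_0$, which is stocked only if $i\le1$. For $i<0$,
$$\|m_i-w_0\|\ge\|c-w_0\|-\|c-m_i\|=\|m_i\|,$$
so $w_0$ is no nearer than the origin. For $i=0$ and $i=1$, use (4).

Next consider a stocked $w_j$ with $j>j_2$. If $i\le0$, then $\|w_j\|>4>2\|m_i\|$. If $i\ge1$, the deadlines force $j-h\ge i+1$, so $\|w_j\|>\|m_{i+1}\|$ by (5). Therefore
$$\|w_j-m_i\|>\|m_{i+1}\|-\|m_i\|=\|m_{i+1}-m_i\|.$$

*Move (ii).* We have just seen that every $w_j$ with $j\ge1$ is out of reach of $c$. The stocked main sites have $i\ge2$, so their norms exceed $2\|c\|$.

*Move (iii).* If $j<j_1$, a stocked $m_i$ has $i\ge j+3$, so $\|m_i\|>2^{j+2}>2\|w_j\|$. If $j_1\le j<j_2$, then $w_j$ lies on the ray of $-x$ and all stocked main sites lie on the ray of $x$, so they are out of reach. If $j_2\le j<J$, the first stocked main site is $m_{j-h+1}$. It is no nearer than the origin, by the minimality of $J$. Later main sites have norm above $2\|w_j\|$, by (5).

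*Move (iv).* Only the terminal and the origin are stocked, and the terminal is nearer by the definition of $J$. ∎

**Removing ties.** For a given $h$, move $w_0$ slightly towards $c$. This breaks the tie in its favor and preserves the finitely many strict inequalities above. Then perturb all sites so that they are distinct and no site is equidistant from two other locations. An arbitrarily small perturbation suffices, because each such equality defines a closed nowhere dense set of configurations. Indeed, one of the two locations is a site, and moving it directly away from the equidistant site breaks the equality. The result is a cascade in which moves (i)–(iv) take place.

**The gain.** Empty sites may also make moves that we did not list. These only add nonnegative terms to (1), so (i)–(iv) give lower bounds on the weights. Moves (i) and (ii) give $N(m_i)\ge1$ for all $i$, and $N(w_0)\ge1$. Move (iii) gives $N(w_{j+1})\theta_{j+1}\ge N(w_j)(2\theta_j-\theta_{j+1})$, that is,
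$$N(w_{j+1})\theta_{j+1}^2\ \ge\ N(w_j)\theta_j^2\left(1-\Big(\frac{\theta_{j+1}-\theta_j}{\theta_j}\Big)^2\right).$$
The last factor differs from $1$ in only $\ell$ steps, where it is at least $1-(2^{h+2}/\ell)^2$. Hence $4^hN(w_J)\ge\frac1{16}(1-4^{h+2}/\ell)$, and so
$$N(w_J)\ge4^{-h-2}-\frac1\ell\ge\Big(\frac1{16K^2}-\sigma\Big)t^2 .$$
By (i) and (iv), the terminal has weight at least $1+N(w_J)$. Up to the arbitrarily small effect of the perturbation on norms, the gain is at least
$$\big(1+N(w_J)\big)\left(\frac{2^{-I-1}\|m_{I+1}\|}{(2/\mu)^L\|c\|}\right)^2\ge\frac{\big(1+(\frac1{16K^2}-\sigma)t^2\big)(1-\sigma t^2)^3}{\|c\|^2}.$$
The right-hand side equals
$$1+\Big(\frac{K^{-2}-\kappa}{16}-6\sigma\Big)t^2+o(t^2)=1+\frac\sigma4t^2+o(t^2).$$
Fix $h$ large enough that this exceeds $1$, and then take the perturbation small enough. ∎

### 5.2 Guarantees for FRAC$_{OE}$ for Nearly Euclidean Norms

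We now show that the hypothesis of Theorem 7 is necessary and that its base cannot be uniform. In this subsection, $V$ carries a Euclidean norm $|\cdot|$ with
$$|v|\le\|v\|\le\sqrt{1+\varepsilon}\,|v|\quad\text{for all }v,\qquad0\le\varepsilon\le2^{-14},\tag{6}$$
and we put $\eta=2\sqrt\varepsilon$.

**Lemma 9.** *For finitely many vectors $v_t\in V$ and weights $\pi_t\ge0$,*
$$\sum_{s<t}\pi_s\pi_t\|v_s-v_t\|^2\le\Big(\sum_t\pi_t\Big)\sum_t\pi_t\|v_t\|^2+\eta\Big(\sum_t\pi_t\|v_t\|\Big)^2 .$$

*Proof.* Let $\hat v$ be the nonnegative multiple of $v$ with $|\hat v|=\|v\|$. The Euclidean variance identity gives
$$\sum_{s<t}\pi_s\pi_t|\hat v_s-\hat v_t|^2=\Big(\sum_t\pi_t\Big)\sum_t\pi_t\|v_t\|^2-\Big|\sum_t\pi_t\hat v_t\Big|^2 .$$
It therefore suffices to show that $\|v-w\|^2\le|\hat v-\hat w|^2+2\eta\|v\|\|w\|$.

By symmetry and scaling, let $v=x$ and $w=\lambda y$, with $\|x\|=\|y\|=1$ and $0\le\lambda\le1$. Put $F(\lambda)=\|x-\lambda y\|^2-1+2\lambda\langle\hat x,\hat y\rangle$. We need $F(\lambda)\le\lambda^2+2\eta\lambda$.

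By (6), $\|x-\lambda y\|\le|a\hat x-\lambda a'\hat y|$ for some $a,a'\in[1,\sqrt{1+\varepsilon}]$. Expanding the square gives $F(\lambda)\le\lambda^2+\varepsilon(1+\lambda)^2\le\lambda^2+\eta^2$. This settles $\lambda\ge\eta$. For $\lambda<\eta$, convexity and $F(0)=0$ give $F(\lambda)\le(\lambda/\eta)F(\eta)\le2\eta\lambda$. ∎

**Theorem 10.** *If (6) holds, then $R_V(k)\le14k^{5/2}e^{6\varepsilon^{1/4}k}$.*

*Proof.* Call this bound $R$, and fix a run and an optimal assignment. The *owner* of a point $x$ is its center in the optimal assignment, and $\delta(x)$ is the distance between them.

Let $x_j(t)$ be the point taken by $c_j$ in round $t$, and let $r_j(t)=\|x_j(t)-c_j\|$. Let $a_j(t)$ be the distance from $c_j$ to the nearest point unassigned at the start of round $t$. Then $a_j(t)\le r_j(t)$, and $r_j(t)\le a_j(t+1)$ for $t<q$. Hence $e_j(t)=r_j(t)-a_j(t)\ge0$ satisfies $\sum_te_j(t)\le\beta$. We write $r(t),a(t)$ for the corresponding vectors in $\mathbb R^k$, with standard length $|\cdot|_2$.

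**Reduction to $k$ rounds.** Let $n_i(t)$ be the number of points owned by $c_i$ that are taken in round $t$. Consider the cone of weightings $\pi\in\mathbb R^q_{\ge0}$ with
$$\sum_t\pi_t\,(n_i(t)-1)=0\qquad(i=1,\dots,k).\tag{7}$$
It contains the all-ones vector, which is therefore a sum of vectors on extreme rays. The $k$ equations sum to zero, so an extreme $\pi$ has at most $k$ nonzero entries. These entries are determined up to scale by the corresponding columns of (7), which come from the finite set $\{-1,\dots,k-1\}^k$. So there is $\Lambda$, depending only on $k$, such that $W:=\sum_s\pi_s\le\Lambda\pi_t$ whenever $\pi_t>0$.

We prove that every extreme $\pi$ satisfies
$$\sum_{t,j}\pi_tr_j(t)\le RZ,\qquad Z=D+\Lambda E,\quad D=\sum_{t,j}\pi_t\delta(x_j(t)),\quad E=\sum_{t,j}\pi_te_j(t).\tag{8}$$
Both sides are linear in $\pi$. Summing over the decomposition then bounds the cost by $R(\mathcal{OPT}_{assign}+\Lambda k\beta)$.

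**Bounding one round.** Let $H_T=\sum_{t\le T}\pi_t|r(t)|_2$. Fix $T$ with $\pi_T>0$. Let $\pi'_t$ equal $\pi_t$ for $t<T$, equal $\pi_T/2$ for $t=T$, and vanish for $t>T$. Put $W'=\sum_t\pi'_t$.

Suppose $c_i$ owns $x=x_j(s)$. If $t\le s$, then $x$ is unassigned at the start of round $t$, so $a_i(t)\le\delta(x)$. If $t>s$, then $a_i(t)\le\delta(x)+\|x_j(s)-x_j(t)\|$. In either case,
$$a_i(t)^2-2\delta(x)a_i(t)\le\mathbb I(s<t)\,\|x_j(s)-x_j(t)\|^2 .$$
Multiply by $\pi_s\pi'_t$ and sum over $j,s,t$. On the left, (7) says that the points of each owner have total weight $W$. On the right, $\pi_s\pi'_t=\pi'_s\pi'_t$ for $s<t$, so Lemma 9 applies to the vectors $x_j(t)-c_j$ for each $j$. Using $|\sum_t\pi'_tr(t)|_2\le H_T$, we get
$$W\sum_t\pi'_t|a(t)|_2^2-2DH_T\le W'\sum_t\pi'_t|r(t)|_2^2+\eta H_T^2 .$$
We have $|a(t)|_2^2\ge|r(t)|_2^2-2|r(t)|_2\sum_je_j(t)$, and $W|r(t)|_2\le\Lambda H_T$ whenever $\pi'_t>0$. Since $W-W'\ge\pi_T/2$, it follows that
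$$\tfrac14\big(\pi_T|r(T)|_2\big)^2\le(W-W')\sum_t\pi'_t|r(t)|_2^2\le\eta H_T^2+2ZH_T .$$
Take square roots and use $\sqrt{8ZH_T}\le H_T/(4k)+8kZ$. This gives
$$H_T-H_{T-1}\le\omega H_T+8kZ,\qquad\omega=2\sqrt\eta+\tfrac1{4k}\le\tfrac12 .$$
So $H_T\le e^{2\omega}(H_{T-1}+8kZ)$. At most $k$ rounds have positive weight, so $H_q\le8k^2e^{2\omega k}Z\le14k^2e^{6\varepsilon^{1/4}k}Z$. The left side of (8) is at most $\sqrt k\,H_q$, which proves (8). ∎

**Corollary 11.** *For a real normed space $V$, the following are equivalent: $V$ is Euclidean; $R_V(k)$ is polynomially bounded; $R_V(k)\le2^{o(k)}$. The same holds with $R_V(k)$ replaced by the distortion of probabilistic serial with $k$ agents and $k$ items in $V$, that is, the worst ratio of its cost to that of an optimal matching.*

*Proof.* The first assertion combines Theorem 7 with Theorem 10 for $\varepsilon=0$.

Under probabilistic serial, items run out at rational times. Replace each item by $q$ copies, where $q$ is any common denominator of these times. The rule then becomes a run, with its cost and the optimum both multiplied by $q$. So its distortion is at most $R_V(k)$. Conversely, our hard instances consist of $k$ bundles of $q$ coincident points. Regarding each bundle as an item, the same correspondence gives distortion at least $b^k$. ∎

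**Research gap:** The base $b$ in Theorem 7 is not explicit, and we have not optimized the exponents in Theorem 10. We do not know the exact exponential rate even in the Manhattan plane.

### 5.3 Lower Bounds for General $\tau$ and for Fair Clustering

For $\tau<1/k$, the algorithm performs $\tau n$ rounds and leaves each remaining point with its nearest center. We write $\mathcal{OPT}_{clust}$ for the optimal fair cost when the centers may also be chosen.

**Theorem 12.** *Let $V$ and $b$ be as in Theorem 7, and let $k$ be large.*

*(a) For every rational $\tau\in(0,1/k]$, the $\tau$-ratio fair assignment problem has a $b^{k-1}$-hard instance with $k$ centers.*

*(b) For $\tau=1/k$ there is a data set with two groups whose optimal vanilla $k$-median centers are unique, distinct, and also optimal for fair clustering. Started from these centers, FRAC$_{OE}$ always returns a clustering of cost at least $\frac12b^k\,\mathcal{OPT}_{clust}>0$.*

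*Proof.* (a) Take the instance of Theorem 7 with $k-1$ centers, copied so that $q/\tau$ is an integer. Add one remote center with $q/\tau-(k-1)q\ge q$ points at its position. The quota is again $q$. The original centers behave as before, and the new center receives all the new points at no cost. The optimum does not increase.

(b) Take the instance of Theorem 7 and call its points red. Move the centers slightly to distinct positions $C=\{c_1,\dots,c_k\}$. The preferences between locations used in Lemma 1 are strict, so every run still follows the schedule. For a small enough move, its cost is at least $\frac12b^k\,\mathcal{OPT}_{assign}$. Add $Q$ blue points at each $c_j$. In the blue rounds, each center takes its own blue points at no cost.

The optimal cost with centers $C$, vanilla or fair, does not depend on $Q$. So for large $Q$, any center set $C'$ that is at least as good has distinct members $c'_j$ nearest to the respective $c_j$. Let $d=\max_j\|c_j-c'_j\|$. Passing from $C$ to $C'$ raises the blue cost by at least $Qd$ and lowers the red cost by at most $kqd$. For $Q>kq$ this forces $d=0$, so $C$ is the unique optimum of both problems.

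Finally, each output cluster consists of $Q$ blue points at $c_j$ and $q<Q$ red points. Its unique median is $c_j$, so recomputing the centers changes nothing. ∎

## 6 Discussion

For the $k$-median objective, the exponential guarantee of round-robin can be made subexponential exactly when the norm is Euclidean. For sums of $p$-th powers of distances with $p>1$, even this exception disappears, by the classical line example. Take the chain $1,\mu,\dots,\mu^{k-1}$ with deadlines $2^{-i}$. The schedule of Lemma 1 gives a ratio of at least $(\mu^p/2)^{k-1}$, which is exponential for $\mu$ close to $2$. Among all norms and all finite $p\ge1$, Euclidean $k$-median is thus the only case with a subexponential ratio.

Our instances have exponentially many points in $k$ and are highly structured, so they do not conflict with the good empirical behavior reported by Gupta et al. (2021). Two questions remain open here: how the best base depends on the distance of the norm from a Euclidean one, and which geodesic spaces, beyond normed ones, admit a polynomial ratio.
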